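# Deterministic Scheduling with M Channel Levels: Order-Optimal Power Loss for Convex Energy Costs over Bounded I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-layer scheduling saves power under a delay constraint by adapting the rate to the queue and the channel. For a continuous channel gain, Wu and Chen built deterministic policies from $M$ channel cells with relative power loss $O(1/M)$. We consider the same link, with i.i.d. arrivals, a finite lossless buffer, and i.i.d. gains bounded away from zero and infinity. We let the transmitter learn only which of $M$ intervals contains the gain. The intervals are designed for the given system but cannot depend on the queue length. For every increasing energy function, a deterministic policy meets the delay constraint with additive loss $O(M^{-2})$. For convex energy functions, the relative loss is $O(M^{-3})$, and it is $O(M^{-4})$ if the fading density is bounded below. These bounds are uniform in the arrival law, buffer size and delay constraint. The exponents 3 and 4 are optimal in the worst case whenever the maximum rate is one or the second packet in a slot costs more than the first.

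## I. Introduction

Low latency and low power are competing goals on a wireless link. A transmitter can balance them by holding packets until the channel is good. The channel gain varies continuously, but it is reported to the transmitter with finitely many bits. We ask how closely a deterministic scheduler can approach the minimum power when the report takes $M$ values.

Delay-constrained scheduling over fading channels was studied by Collins and Cruz [3] and by Berry and Gallager [4]. Monotone and threshold structures of optimal policies were obtained in [5]–[7], among other works. With finitely many channel states, the optimal policy generally randomizes. Feinberg and Piunovskiy [8] showed that randomization is unnecessary in atomless discounted and uniformly absorbing models.

The closest works are those of Wu and Chen. In [1, Lemma 7 and Theorem 3], they divided the range $(h_{\min},h_{\max}]$ of the gain into $M$ equal cells and subdivided each cell according to the queue length. The resulting deterministic policy has power at most

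$$\Big(1+\frac{h_{\max}-h_{\min}}{M\,h_{\min}}\Big)P^*,\tag{1}$$

where $P^*$ is the minimum over probabilistic policies. In [2], they showed that a deterministic threshold policy attains $P^*$. Its thresholds depend on the queue length, so the number of channel levels it needs can grow with the buffer.

Quantization has also been studied more generally. For Lipschitz Markov decision processes with a scalar state, Saldi, Yüksel and Linder obtained a loss of order $1/M$ and showed that this order cannot be improved in general [9]. Refined bounds appear in [10]. Resource allocation from quantized information is treated in [11], [12]. For a locally quadratic loss, the classical high-resolution order is $M^{-2}$ [13].

In this paper, we show that a buffered link with a convex energy function does better than both orders. Using only $M$ intervals in total, we replace $1/M$ in (1) by $C/M^3$, where $C$ depends only on the energy function. A density bounded below gives order $M^{-4}$. The reason is that a monotone policy can spread the queue over many states only if its thresholds in those states nearly coincide. We prove matching worst-case lower bounds when the maximum rate is one or the second packet costs more than the first. Without convexity, which [1] does not assume, we obtain order $M^{-2}$. The constants in the third- and fourth-order bounds are large, so these results concern the order in $M$.

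## II. System Model

We use the single-link model of [1].

In the network layer, the arrivals $a[n]\in\{0,\dots,A\}$ are i.i.d., with $\Pr\{a[n]=k\}=\alpha_k$ and mean $\bar a>0$. We put $\alpha_k=0$ for other $k$.

In the data link layer, the buffer has size $Q\ge A$ and the maximum rate is $S\ge A$. To exclude underflow and overflow, the rate at queue length $q\in\{0,\dots,Q\}$ must belong to

$$\mathcal S(q)=\{s\in\{0,\dots,S\}:0\le q-s\le Q-A\}.$$

The queue evolves as $q[n+1]=q[n]-s[n]+a[n+1]$.

In the physical layer, the gains $h[n]$ are i.i.d. and independent of the arrivals. They have a density $f_H$ on $\mathcal H=(h_{\min},h_{\max}]$, where $0<h_{\min}<h_{\max}<\infty$. Sending $s$ packets costs $\xi(s)/h$, where $\xi$ is strictly increasing. We take $\xi(0)=0$, since a positive value adds the same constant to every policy. Write $c_s=\xi(s)-\xi(s-1)$. The function $\xi$ is *convex* if $c_1\le\dots\le c_S$, as for $\xi(s)=2^s-1$.

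A *solution* is a probabilistic policy $f(s|q,h)$ together with an invariant distribution $\pi$ of its queue. Its steady-state density is $g(q,s,h)=\pi_qf_H(h)f(s|q,h)$. This is the variable of [1], with the independence of the queue and the current gain made explicit. The delay is $\mathbb E[q]/\bar a$ and the power is $\mathbb E[\xi(s)/h]$. The least possible delay is 1, attained by sending all packets at once. For $D_{th}\ge1$, let $P^*$ be the least power of a solution with delay at most $D_{th}$.

A *deterministic $M$-level policy* partitions $\mathcal H$ into at most $M$ intervals and chooses the rate as a function of $q$ and the interval containing $h$. We also require that the queue, started from an empty buffer, be irreducible on the states it can visit. Its delay and power are then almost sure time averages. Let $P_M$ be the infimum of the power over such policies with delay at most $D_{th}$.

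For lower bounds we allow a larger class. An *$M$-level scheduler* passes each gain through a fixed, possibly random, memoryless map to one of $M$ labels. It chooses admissible rates by any causal randomized rule based on the labels and arrivals. Its power is the lower limit of the expected time averages.

In both classes, the quantizer may depend on all system parameters but not on the current queue length. This models a receiver that does not see the transmitter's buffer.

## III. Few Channel Levels Are Sufficient

We first reduce the problem to interpolating one convex function. We then use the queue dynamics to place the interpolation points.

Let $X=1/h\in[x_0,x_1]$, where $x_0=1/h_{\max}$ and $x_1=1/h_{\min}$. Let $F$, $f_X$ and $x(\cdot)$ be its distribution function, density and quantile function. Then $U=F(X)$ is uniform and $X=x(U)$ almost surely. Define

$$L(u)=\int_0^u x(v)\,dv,\qquad \omega(t)=\sup\{x(v)-x(u):0<u\le v<1,\ v-u\le t\}.$$

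The function $L$ is convex. Also $\omega(t)\le x_1-x_0$, and $\omega(kt)\le k\omega(t)$ for every positive integer $k$.

The *profile* of a solution is $(\pi,u)$, where $u_{q,s}$ is the probability of sending at least $s$ packets in state $q$, for $1\le s\le S$. The mean rate in state $q$ is $r_q=\sum_su_{q,s}$. Stationarity gives $\sum_q\pi_qr_q=\bar a$.

The first lemma is the known threshold structure; see [2].

**Lemma 1.** The least power among solutions with profile $(\pi,u)$ is $\sum_{q,s}\pi_qc_sL(u_{q,s})$. The minimum $P^*$ is attained.

*Proof.* An event $E$ of probability $u$ satisfies $\mathbb E[X\mathbf 1_E]\ge L(u)$, with equality for $E=\{U\le u\}$. Apply this in each state to the event that at least $s$ packets are sent. The rate $\#\{s:U\le u_{q,s}\}$ attains all these bounds and has the given profile. The feasible profiles form a compact set, and the sum is continuous on it. ∎

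A *knot set* is a finite set $\Gamma\subset(0,1)$. Let $\hat L$ be the piecewise linear interpolant of $L$ at $\Gamma\cup\{0,1\}$. Adding knots can only lower $\hat L$. Comparing slopes gives

$$0\le\hat L(u)-L(u)\le u\,\omega(1).\tag{2}$$

For an optimal profile, define the error

$$\mathcal E(\Gamma)=\sum_{q,s}\pi_qc_s\big(\hat L(u_{q,s})-L(u_{q,s})\big).\tag{3}$$

The next proof uses the classical fact that one constraint requires at most one randomization [14].

**Lemma 2.** If $|\Gamma|\le M-2$, then $P_M\le P^*+\mathcal E(\Gamma)$.

*Proof.* The knots divide $[0,1]$ into at most $M-1$ cells. Let cell $k$ have length $p_k$, and let $\bar x_k$ be the mean of $X$ given that $U$ lies in it. Consider the linear program with variables $z(q,k,s)\ge0$, $s\in\mathcal S(q)$, objective $\sum\xi(s)\bar x_kz(q,k,s)$, and constraints

$$\sum z=1,\qquad \sum qz\le\bar aD_{th},\qquad \sum_sz(q,k,s)=p_k\sum_{q',k',s'}\alpha_{q-q'+s'}\,z(q',k',s').\tag{4}$$

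One feasible point arises as follows. On seeing the cell of $U$, draw $U'$ uniformly from that cell and send $\#\{s:U'\le u_{q,s}\}$ packets. This preserves the optimal profile. Since $\mathbb E[X\mathbf 1\{U'\le u\}]=\hat L(u)$, its power is $P^*+\mathcal E(\Gamma)$.

Choose a vertex $z$ that minimizes the power and, subject to that, the delay. Its queue marginal is invariant, so its support is a union of closed irreducible classes. Suppose that $q-s\ge1$ for every positive entry in one class. Lowering all queue lengths of that class by one preserves (4) and the power, and reduces the delay. This is impossible. Every class therefore empties the buffer with positive probability and contains $\{i:\alpha_i>0\}$. Hence there is only one class, and an initially empty system starts in it.

Suppose that $m$ pairs $(q,k)$ have positive mass. For vectors supported on the positive entries of $z$, the balance equations at all other pairs read $0=0$. The remaining $m$ balance equations sum to an identity, so they have rank at most $m-1$. If $z$ had $m+2$ or more positive entries, it could be perturbed in two opposite directions while preserving balance, total mass and delay. As $z$ is a vertex, at most one pair $(q,k)$ randomizes, and it uses two rates.

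Split that cell in the proportions of the randomization. In state $q$, assign the larger rate to the part with smaller $U$. The queue transitions are unchanged and the power does not increase. Use the rate $\min(q,S)$ in unvisited states. Since $U$ is monotone in $h$, this is a deterministic $M$-level policy. ∎

The following is a weighted form of the familiar quadratic bound for approximating convex functions; compare [15].

**Lemma 3.** Let $w$ be a finite measure on a closed interval $I\subset[0,1]$, and let $m\ge1$ be an integer. There are at most $m+1$ points, including the endpoints of $I$, such that every interpolant through them satisfies

$$\int_I(\hat L-L)\,dw\le\frac{w(I)\,|I|\,\omega(|I|)}{4m^2}.$$

*Proof.* On the interior of $I$, consider $w$, Lebesgue measure and the Stieltjes measure $dx$. The last has mass at most $\omega(|I|)$. If one of them vanishes, the endpoints suffice.

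Otherwise, normalize each to mass one. The quantiles of their sum divide $I$ into at most $m$ open intervals $I'$, each of total mass at most $3/m$. By the arithmetic–geometric mean inequality, the product of the three normalized masses of $I'$ is at most $m^{-3}$. On $I'$, the chord exceeds $L$ by at most $|I'|\,dx(I')/4$. The error at the division points is zero. Summing proves the claim. ∎

**Theorem 1.** For every strictly increasing $\xi$ and every $M\ge2$,

$$P_M\le\min\left\{P^*+\frac{\xi(S)\,(h_{\min}^{-1}-h_{\max}^{-1})}{4(M-1)^2},\ \Big(\frac{h_{\max}}{h_{\min}}\Big)^{1/(M-1)}P^*\right\}.$$

*Proof.* Let $w$ place mass $\pi_qc_s$ at each $u_{q,s}$. Its total mass is $\xi(S)$. Lemmas 2 and 3, with $I=[0,1]$ and $m=M-1$, give the first bound.

For the second, put $\kappa=(x_1/x_0)^{1/(M-1)}$ and interpolate at $F(x_0\kappa^i)$, $0\le i\le M-1$. Then $\hat L'\le\kappa L'$ almost everywhere, so $\hat L\le\kappa L$. Lemma 2 applies again. ∎

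For the rest of this section, $\xi$ is convex. If $\bar a=S$, every solution always sends $S$ packets and $P_M=P^*$. We therefore assume $\bar a<S$. Lemmas 4 and 5 are standard in kind [4], [5]. We prove them for the present buffer constraint.

**Lemma 4.** For every $\lambda\ge0$, there are a number $\gamma$ and a convex sequence $V$ such that, with $W(y)=\sum_k\alpha_kV(y+k)$,

$$\gamma+V(q)=\lambda q+\mathbb E\min_{s\in\mathcal S(q)}\{X\xi(s)+W(q-s)\}.\tag{5}$$

The minimum of $\mathbb E[X\xi(s)+\lambda q]$ over all solutions is $\gamma$. Every minimizing solution almost surely uses a minimizer in (5).

*Proof.* Consider the problem with discount factor $\beta<1$. Its Bellman operator preserves convexity, because an infimal convolution of convex sequences is convex. It also preserves the property of being nondecreasing. Indeed, if $s\in\mathcal S(q+1)$, then $(s-1)^+\in\mathcal S(q)$ costs no more and leaves no more packets. Thus the value $V_\beta$ is convex and nondecreasing.

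Let $C_0$ bound the cost per slot. Since $\bar a<S$, the rate $\min(q,S)$ empties the buffer in an expected number of slots bounded by some $C_1$. Hence

$$W_\beta(0)-C_0\le\beta W_\beta(0)=V_\beta(0)\le V_\beta(q)\le W_\beta(0)+C_0C_1.$$

Along a subsequence $\beta\uparrow1$, both $V_\beta-W_\beta(0)$ and $(1-\beta)W_\beta(0)$ converge. The limits satisfy (5).

Every solution has $\mathbb E[W(q-s)]=\mathbb E[V(q)]$. Averaging (5) shows that its cost is at least $\gamma$, with equality exactly when it almost surely uses minimizers. A minimizing rule with any of its invariant distributions attains $\gamma$. ∎

**Lemma 5.** There is an optimal profile in which $u_{q,s}$ is nondecreasing in $q$ for every $s$.

*Proof.* First let $D_{th}>1$. Mixing steady-state densities shows that $P^*$ is a convex nonincreasing function of $D_{th}$. A subgradient gives $\lambda\ge0$ such that an optimal solution minimizes $\mathbb E[X\xi(s)+\lambda q]$.

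Two rates tie in (5) for at most one value of $X$. The minimizer $s^*(q,X)$ is therefore almost surely unique. Suppose that $s=s^*(q,X)>s'=s^*(q+1,X)$. Both rates are then admissible in both states, and convexity gives

$$W(q-s')+W(q+1-s)\le W(q-s)+W(q+1-s').$$

Exchanging the rates does not raise the sum of the two objectives, which contradicts uniqueness. So $s^*$ is nondecreasing in $q$. By Lemma 4, the optimal solution uses $s^*$ wherever $\pi_q>0$, and we may use $s^*$ in the other states too.

For $D_{th}=1$, take a limit point of these profiles as the constraint decreases to 1. The limit is monotone and feasible. It is optimal because each approximating profile has power at most the optimum for $D_{th}=1$. ∎

Fix such a profile, and define

$$\nu_q=\frac{\pi_q(r_q+\bar a)}{2\bar a},\qquad \delta_q=\frac{r_q-\bar a}{r_q+\bar a}.$$

Then $\nu$ is a probability distribution, and the normalized drift $\delta_q\in[-1,1]$ is nondecreasing. Moreover,

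$$\pi_q\le2\nu_q,\qquad \pi_qr_q\le2\bar a\nu_q,\qquad |r_q-\bar a|\le4\bar a|\delta_q|\ \text{ if }|\delta_q|\le\tfrac12.\tag{6}$$

We need a tail estimate of the usual drift type [16].

**Lemma 6.** Let $0<t\le1$, and let $i\ge0$ be an integer. If $\delta_q\ge t$ for all $q\ge q_0$, then $\nu\{q\ge q_0+3iS/t\}\le4^{-i}$. If $\delta_q\le-t$ for all $q\le q_0$, then $\nu\{q\le q_0-3iS/t\}\le4^{-i}$.

*Proof.* For real $y$, put $\psi(q)=((q-y)^+)^2/2$. Since $|a-s|\le S$ and $(a-s)^2\le S(a+s)$,

$$\psi(q+a-s)-\psi(q)\le(q-y)^+(a-s)+\tfrac S2(a+s)\mathbf 1\{q>y-S\}.$$

The left side has mean zero in steady state. Therefore

$$\sum_q\nu_q\delta_q(q-y)^+\le\tfrac S2\,\nu\{q>y-S\}.$$

For $y\ge q_0$, this gives $\nu\{q\ge y+2S/t\}\le\frac14\nu\{q>y-S\}$. Take $y=q_0+3iS/t+S$ and use induction on $i$, noting that $S\le S/t$. The second claim follows in the same way from $((y-q)^+)^2/2$. ∎

We now construct the quantizer. At each scale of the drift, we reproduce the thresholds of the first few states exactly. Lemma 6 makes the remaining states so rare that a coarse interpolation suffices for them.

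**Lemma 7.** Let $K=2^J$ for an integer $J\ge1$. There is a knot set with

$$|\Gamma|\le58S^2K,\qquad \mathcal E(\Gamma)\le106\,\eta,\qquad\text{where }\ \eta=\frac{c_S\,\bar a\,\omega(1/K)}{K^3}.$$

*Proof.* Divide the queue states into the central class $\{|\delta_q|\le1/K\}$ and the classes

$$\mathcal C_j^\pm=\{q:2^j/K<\pm\delta_q\le2^{j+1}/K\},\qquad0\le j\le J-1.$$

Each class consists of consecutive states. Empty sets are ignored below, and points equal to 0 or 1 need no knot.

*Marked states.* Put $i_j=3j$ for $j\le J-2$, and $i_{J-1}=2J$. Mark the lowest $3i_jSK2^{-j}$ states of $\mathcal C_j^+$ and the highest $3i_jSK2^{-j}$ states of $\mathcal C_j^-$. If a class is smaller, mark all of it. Make every $u_{q,s}$ with $q$ marked a knot, so that marked states contribute nothing to (3).

Since $\sum_j j2^{-j}=2$ and $J\le K/2$, at most $2(18SK+12JS)\le48SK$ states are marked. They use at most $48S^2K$ knots. By Lemma 6, the unmarked part $R_j^\pm$ of $\mathcal C_j^\pm$ satisfies

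$$\nu(R_j^\pm)\le4^{-i_j}.\tag{7}$$

*Unmarked states with $j\le J-2$.* Let $q'$ and $q''$ be the lowest and highest states of $R=R_j^\pm$, and put $I_s=[u_{q',s},u_{q'',s}]$. By monotonicity, $I_s$ contains $u_{q,s}$ for all $q\in R$. By (6) and $\bar a\le S$,

$$\sum_s|I_s|=r_{q''}-r_{q'}\le\frac{8\bar a2^j}{K},\qquad \omega(|I_s|)\le8S2^j\omega(1/K).$$

For each $s$, apply Lemma 3 to $I_s$, with $m_j=SK2^{-j}$ and masses $\pi_qc_s$ at the points $u_{q,s}$, $q\in R$. By (6) and (7), $\pi(R)\le2\cdot64^{-j}$. The contribution of $R$ to (3) is thus at most

$$c_S\cdot2\cdot64^{-j}\cdot\frac{8\bar a2^j}{K}\cdot8S2^j\omega(1/K)\cdot\frac{4^j}{4S^2K^2}\le32\cdot4^{-j}\eta.$$

The sum over $j$ and both signs is at most $256\eta/3$.

*Central states.* Here $r_q$ varies by at most $8\bar a/K$, and the probability is at most one. The same calculation with $m=SK$ gives at most $16\eta$. All applications of Lemma 3 together use at most $2S\cdot SK(1+2\cdot2)=10S^2K$ knots.

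*Unmarked states with $j=J-1$.* These need no further knots. By (2), (6) and (7), each of the two sets contributes at most

$$c_S\,\omega(1)\sum_{q\in R}\pi_qr_q\le c_S\cdot K\omega(1/K)\cdot2\bar aK^{-4}=2\eta.$$

The total error is at most $(256/3+16+4)\eta\le106\eta$. ∎

**Theorem 2.** Let $\xi$ be convex, and put $C=106\,(120S^2)^4c_S/c_1$. For every arrival law with $A\le S$, every $Q\ge A$, every $D_{th}\ge1$, every density on $\mathcal H$, and every $M\ge2$,

$$1\le\frac{P_M}{P^*}\le1+C\,\frac{h_{\max}\,\omega(1/M)}{M^3}\le1+C\,\frac{h_{\max}-h_{\min}}{M^3\,h_{\min}}.\tag{8}$$

If also $f_H\ge f_{\min}>0$ on $\mathcal H$, then

$$\frac{P_M}{P^*}\le1+\frac{C\,h_{\max}}{f_{\min}\,h_{\min}^2\,M^4}.\tag{9}$$

*Proof.* Convexity gives $\xi(s)\ge c_1s$, so $P^*\ge c_1\bar a/h_{\max}$.

Suppose that $M\ge120S^2$. Let $K$ be the largest power of two with $60S^2K\le M$. Then $K\ge2$ and $K>M/(120S^2)$. Lemmas 2 and 7 give

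$$\frac{P_M}{P^*}\le1+106\,\frac{c_S}{c_1}\,\frac{h_{\max}\,\omega(1/K)}{K^3}.$$

Since $\omega(1/K)\le120S^2\omega(1/M)$, the middle bound in (8) follows.

If $2\le M<120S^2$, take $\Gamma=\emptyset$. By (2), $\mathcal E(\Gamma)\le c_S\bar aM\omega(1/M)$, which gives the same bound.

The last bound in (8) uses $\omega\le x_1-x_0$. For (9), we have $f_X(x)=f_H(1/x)/x^2\ge f_{\min}h_{\min}^2$, and hence $\omega(t)\le t/(f_{\min}h_{\min}^2)$. ∎

## IV. The Exponents Are Optimal

For a fixed buffer, the thresholds in Lemma 1 need at most $SQ+1$ levels. A lower bound must therefore let $Q$ grow with $M$. We show that $Q$ of order $M$ suffices.

In this section, $\xi$ is convex and scaled so that $c_1=1$. If $S=1$, put $c_2=\infty$. Arrivals are Bernoulli with $A=1$ and mean $\alpha\in(0,1)$. We take $Q\ge2$ and $D_{th}=Q/\alpha$, so that every admissible scheduler meets the delay constraint.

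Let $G(z)=\mathbb E(z-X)^+$. Given an $M$-level scheduler, let $\hat X$ be the conditional mean of $X$ given its label, and put $\hat G(z)=\mathbb E(z-\hat X)^+$. By Jensen's inequality, $\hat G\le G$. The function $\hat G$ is piecewise linear with at most $M$ kinks.

For a real sequence $\theta=(\theta_0,\dots,\theta_Q)$ and $0\le y<Q$, define

$$Z_q=\sum_{s=2}^{\min(S,q)}c_s\,G(\theta_{q-s+1}/c_s),\qquad Y_y=\alpha Z_{y+1}+(1-\alpha)Z_y,$$

$$T_y(\theta,G)=\alpha\theta_{y+1}-\alpha G(\theta_{y+1})-(1-\alpha)G(\theta_y)-Y_y.$$

Define $T_y(\theta,\hat G)$ by replacing $G$ with $\hat G$ throughout. The quantity $Y_y$ is nonnegative, involves only $\theta_1,\dots,\theta_y$, and is nondecreasing in each of them. Its terms with $\theta_i\le c_2x_0$ vanish.

**Lemma 8.**

(a) For every $\theta$, the power of the $M$-level scheduler is at least $\min_yT_y(\theta,\hat G)$.

(b) There is a nondecreasing $\theta$, with $\theta_0=\min(\theta_1,x_0)$ and $\theta_Q=\max(\theta_{Q-1},x_1)$, such that $T_y(\theta,G)=P^*$ for all $y$.

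*Proof.* (a) Put $W(q)=\theta_1+\dots+\theta_q$. Every admissible rate satisfies

$$\hat X\xi(s)+W(q-s)\ge W(q)-\sum_{i=1}^{\min(S,q)}(\theta_{q-i+1}-c_i\hat X)^+.\tag{10}$$

The mean of the right side is at least $W(q)-\hat G(\theta_q)-Z_q$, with $Z_q$ computed from $\hat G$. The scheduler sees the current gain only through its label, so replacing $X$ by $\hat X$ does not change the expected energy.

If $y$ packets remain after one slot, the next queue length is $y$ or $y+1$, with probabilities $1-\alpha$ and $\alpha$. The expected energy in that slot, plus the expected change in $W$ of the remaining backlog, is therefore at least $T_y(\theta,\hat G)$. Sum over slots and use that $W$ is bounded.

(b) Take $V$ and $W$ from Lemma 4 with $\lambda=0$, so that $\gamma=P^*$. Put $\theta_y=W(y)-W(y-1)$ for $1\le y<Q$. Define $\theta_0$ and $\theta_Q$ as stated, and set $W(Q)=W(Q-1)+\theta_Q$.

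The terms $\theta_{q-i+1}-c_iX$ are nonincreasing in $i$. At $q=Q$, where one packet must be sent, the first term is nonnegative. Hence the best admissible rate gives equality in (10), with $X$ in place of $\hat X$. Since $G(\theta_0)=0$, (5) becomes

$$P^*+V(q)=W(q)-G(\theta_q)-Z_q,\qquad 0\le q\le Q.$$

Substitute this into $W(y)=(1-\alpha)V(y)+\alpha V(y+1)$. ∎

**Lemma 9.** Let $F(x_\alpha)=\alpha$, and suppose that

$$I=[x_\alpha-\rho,x_\alpha+\rho]\subset\big(x_0,\min(x_1,c_2x_0)\big).$$

Suppose that $f_X\ge\varphi>0$ almost everywhere on $[x_0,x_1]$, that $f_X\le B\varphi$ on $I$, and that $\varphi\rho M\ge1$. Put $b=\alpha(1-\alpha)$ and $Q=\lceil352M\sqrt{B/b}\,\rceil$. Then every $M$-level scheduler has power at least

$$P^*+\frac{c(\alpha,B)}{\varphi M^4},$$

where $c(\alpha,B)>0$ depends only on $\alpha$ and $B$.

*Proof.* Take $\theta$ from Lemma 8(b). We locate many nearly equally spaced terms of $\theta$, and then perturb $\theta$ for use in Lemma 8(a). Define

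$$\Phi(z)=G(z)-G(x_\alpha)-\alpha(z-x_\alpha),\qquad \Lambda(z,z')=b(z'-z)-\alpha\Phi(z')-(1-\alpha)\Phi(z).$$

The function $\Phi$ is convex and nonnegative, with $\Phi'=F-\alpha\in[-\alpha,1-\alpha]$. Hence $\Lambda$ is nonincreasing in $z$ and nondecreasing in $z'$. With $\gamma_0=\alpha x_\alpha-G(x_\alpha)$, every sequence satisfies $T_y(\theta,G)=\gamma_0+\Lambda(\theta_y,\theta_{y+1})-Y_y$. Putting $d=(P^*-\gamma_0)/b$, we obtain

$$\Lambda(\theta_y,\theta_{y+1})=bd+Y_y.\tag{11}$$

*Step 1: the size of $d$.* Choose $y$ with $\theta_y<x_\alpha\le\theta_{y+1}$. Then $Y_y=0$, and

$$\Phi(\theta_y)<\alpha(x_\alpha-\theta_y),\qquad \Phi(\theta_{y+1})\le(1-\alpha)(\theta_{y+1}-x_\alpha).$$

So (11) gives $d>0$. It follows from (11) that $\theta$ is strictly increasing, and thus $\theta_0=x_0$ and $\theta_Q=x_1$.

Both $\alpha$ and $1-\alpha$ are at least $b$. For every $y$ and every $z\in[\theta_y,\theta_{y+1}]$, (11) and convexity therefore give

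$$\theta_{y+1}-\theta_y\ge d+\Phi(z)\ge d+\varphi(z-x_\alpha)^2/2.$$

Consequently,

$$Q\le\int_{\mathbb R}\frac{dz}{d+\varphi z^2/2}=\pi\sqrt{\frac{2}{\varphi d}}.$$

Define

$$K=\sqrt{\frac{b}{24B\varphi d}},\qquad \sigma=Kd=\frac{b}{24B\varphi K}.$$

The preceding bound gives $Q\le22K\sqrt{B/b}$, so $K\ge16M$. In particular, $2d\le\sigma\le\rho/3$. The density bounds now yield

$$|\Phi'(z)|\le\frac b{8K}\quad\text{and}\quad\Phi(z)<bd\qquad\text{if }|z-x_\alpha|\le3\sigma,\tag{12}$$

$$|\Phi'(z)|\ge\frac b{48BK}\qquad\text{if }|z-x_\alpha|\ge\sigma/2.\tag{13}$$

*Step 2: the spacing near $x_\alpha$.* Suppose that $\theta_y\le x_\alpha+2\sigma$, and put $z=\max(\theta_y,x_\alpha-2\sigma)$. Then $Y_y=0$, while (12) gives $\Lambda(z,z+2d)>bd$. By (11) and the monotonicity of $\Lambda$, we get $\theta_{y+1}<z+2d$.

Let $y_-$ be the last index with $\theta_y\le x_\alpha-\sigma$, and let $y_+$ be the first with $\theta_y\ge x_\alpha+\sigma$. The preceding inequality shows that $\theta_{y_-},\dots,\theta_{y_+}$ lie within $2\sigma$ of $x_\alpha$, with consecutive gaps in $[d,2d]$. Thus $\ell=y_+-y_-$ satisfies $K\le\ell\le4K$. In particular, $K\le Q$.

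*Step 3: the quantization gap.* Put $e=G-\hat G\ge0$. Call an index $y\in(y_-,y_+)$ *good* if $e\ge\varphi d^2/4$ on $[\theta_y-d/4,\theta_y+d/4]$.

Group the gaps between $\theta_{y_-}$ and $\theta_{y_+}$ into $\lfloor\ell/4\rfloor$ blocks of four. At most $M$ blocks contain a kink of $\hat G$ in their interior. On any other block $[\theta_{y-2},\theta_{y+2}]$, the function $e$ is differentiable and $\varphi$-strongly convex.

If $e'(\theta_y)\ge0$, then $e(z)\ge\varphi(z-\theta_y)^2/2$ on the right half of the block. As $(3/4)^2/2>1/4$, the index $y+1$ is good. If $e'(\theta_y)<0$, then $y-1$ is good by symmetry. The number of good indices is therefore

$$N_g\ge K/4-1-M\ge K/8.$$

*Step 4: the perturbation.* Put $\varepsilon=K\varphi d^2/192$. Since $\varepsilon/d=b/(4608BK)$, we have $5\varepsilon\le d/4$. Let $\tau_y=\varepsilon$ for $y\le y_-$ and $\tau_y=-\varepsilon$ for $y\ge y_+$. For $y_-\le y<y_+$, let

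$$\tau_{y+1}-\tau_y=\frac\varepsilon K-\mu\,\mathbf 1\{y\text{ is good}\},\qquad \mu=\frac{(2+\ell/K)\,\varepsilon}{N_g}\le\frac{48\varepsilon}K=\frac{\varphi d^2}4.$$

These increments sum to $-2\varepsilon$, so the definition is consistent. The positive increments total at most $4\varepsilon$, so $|\tau_y|\le5\varepsilon$.

Put $\hat\theta=\theta+\tau$. For each $i$, either $\hat\theta_i\le\theta_i$ or $\hat\theta_i\le x_\alpha+3\sigma\le c_2x_0$. Replacing $(\theta,G)$ by $(\hat\theta,\hat G)$ therefore does not increase $Y_y$. Hence

$$T_y(\hat\theta,\hat G)-P^*\ge\Lambda(\hat\theta_y,\hat\theta_{y+1})-\Lambda(\theta_y,\theta_{y+1})+b\,e(\hat\theta_y).\tag{14}$$

For $y_-\le y<y_+$, (12) shows that the right side is at least

$$\frac{b\varepsilon}K-\frac{5b\varepsilon}{8K}+b\Big(\frac{\varphi d^2}4-\mu\Big)\mathbf 1\{y\text{ is good}\}\ge\frac{3b\varepsilon}{8K}.$$

For every other $y$, both arguments of $\Lambda$ move by the same amount $\varepsilon$ toward $x_\alpha$, and they stay at distance at least $\sigma/2$ from it. By (13), the right side of (14) is at least $b\varepsilon/(48BK)$.

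By Lemma 8(a), the scheduler's power exceeds $P^*$ by at least

$$\frac{b\varepsilon}{48BK}=\frac{b\varphi d^2}{9216B}.$$

Finally, $d=b/(24B\varphi K^2)$ and $K\le Q\le353M\sqrt{B/b}$. This proves the claim. ∎

**Theorem 3.** Let $\xi$ be convex, with $S=1$ or $\xi(2)>2\xi(1)$. Fix any $0<h_{\min}<h_{\max}<\infty$.

(a) Fix any density $f_H$ that is bounded above and bounded away from zero. There are a Bernoulli arrival law and $c>0$ with the following property. For every $M$, there are $Q$ and $D_{th}$ such that every $M$-level scheduler has power at least $(1+cM^{-4})P^*$.

(b) There are a Bernoulli arrival law and $c>0$ with the following property. For every $M$, there are a positive, bounded, continuous density $f_H$, and $Q$ and $D_{th}$, such that every $M$-level scheduler has power at least $(1+cM^{-3})P^*$.

*Proof.* Since $c_2>1$, we can fix $x_\alpha$ and $\rho>0$ with $I\subset(x_0,\min(x_1,c_2x_0))$. It suffices to treat $M\ge M_0$ for a fixed $M_0$. For smaller $M$, use the instance for $M_0$ and reduce $c$. Immediate transmission shows that $P^*\le x_1$, so an additive lower bound gives a relative bound of the same order.

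For (a), put $\alpha=F(x_\alpha)$. The density $f_X$ lies between fixed positive constants $\varphi$ and $B\varphi$. Lemma 9 applies for all large $M$.

For (b), put $\alpha=1/2$ and $\varphi=1/(\rho M)$, with $M$ so large that $\varphi(x_1-x_0)<1/2$. Let $f_X$ be the constant $\varphi$ plus two nonnegative continuous bumps, supported on the two sides of $I$. Choose their masses so that each side of $x_\alpha$ has probability $1/2$. Lemma 9 applies with $B=1$ and gives a loss of at least $c(1/2,1)\,\rho/M^3$. The corresponding density of the gain is $f_H(h)=f_X(1/h)/h^2$. ∎

## V. Comparison with Equal Division

The numerical study in [1] divides $\mathcal H$ equally. A partition chosen without knowledge of the traffic cannot in general achieve the orders in Theorem 2.

To see this, let $S=A=1$, $\xi(1)=1$ and $f_X\le f_{\max}$, and fix any partition into $M$ intervals. On the scale of $U$, one cell has length at least $1/M$. Let the arrival rate $\alpha$ be its midpoint, and take $D_{th}=Q/\alpha$. Every scheduler using this partition transmits in a fraction $\alpha$ of the slots. Since $L$ is $1/f_{\max}$-strongly convex, its power is at least

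$$\hat L(\alpha)\ge L(\alpha)+\frac1{8f_{\max}M^2}.$$

With the exact gain, transmit when $q=Q$, or when $q\ge1$ and $U\le\alpha$. The remaining backlog is then a symmetric random walk, uniform on $\{0,\dots,Q-1\}$ in steady state. Hence $P^*\le L(\alpha)+x_1/Q$. For large $Q$, the fixed partition loses at least $1/(16f_{\max}M^2)$.

## VI. Conclusion

We studied deterministic scheduling when a bounded i.i.d. channel gain is reported with $M$ levels. For convex energy functions, the relative power loss is $O(M^{-3})$, uniformly in the arrival law, buffer size, delay constraint and fading density. It is $O(M^{-4})$ when the density is bounded below. If $S=1$ or $\xi(2)>2\xi(1)$, both worst-case exponents are optimal, even against randomized and history-dependent schedulers with a fixed quantizer. For nonconvex energy functions we proved an additive $O(M^{-2})$ bound, and we have not determined the optimal exponent.
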